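# How smooth must your model be for a Gaussian posterior? Finite-sample bounds with sharp dimension dependence under differentiability in quadratic mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Cam's Bernstein–von Mises theorem asks for only one derivative of the root density, taken in quadratic mean, but it treats a fixed dimension and gives no rate. Recent bounds on the Laplace approximation allow the dimension $d$ to grow with the sample size $n$ up to $d^2\ll n$, but they need uniform control of second or third derivatives of the observed log-likelihood. We prove a finite-sample theorem that combines Le Cam's kind of assumption with the optimal dimension dependence. If the quadratic-mean derivative has modulus of continuity $\omega$, then the Gaussian approximation error is of order $\sqrt d\,\omega(\sqrt{d/n})$, with a dimension-free constant and no logarithmic factor. The bound holds at a fixed parameter value and covers misspecified and generalized posteriors. It controls the total variation distance, the 2-Wasserstein distance and the covariance in Frobenius norm. The log-likelihood need not be concave or twice differentiable. For smooth models, two population moment conditions yield the rate $d/\sqrt n$. For every modulus we construct a model in which no Gaussian, however chosen from the data, improves on our rate. In particular, the critical dimension for an $\alpha$-Hölder derivative is $n^{\alpha/(1+\alpha)}$.

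## 1 Introduction

### 1.1 Motivation

Kasprzak, Giordano and Broderick (2025), hereafter KGB, proved that the Laplace approximation has error of order $d/\sqrt n$ without assuming a log-concave posterior. Their bound is proportional to the supremum of the third derivative of the observed log posterior, over a neighborhood and over all directions. They suggested that finite-sample theory should extend to the larger class of locally asymptotically normal models.

There are two reasons to want this extension. First, many likelihoods and losses have kinks, so the third derivative does not exist. Second, in a smooth model the supremum is the norm of a random tensor of growing dimension. It has to be bounded anew for each model, and one extreme observation can make it large.

In fixed dimension, Le Cam (1970) removed both difficulties by replacing smoothness of the observed likelihood with differentiability in quadratic mean. We ask whether the same replacement is possible in growing dimension, and what range of dimensions it allows.

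### 1.2 Our contribution

Let $\omega$ be the modulus of continuity of the quadratic-mean derivative, in operator norm. Apart from a prior term and a tail term, we show that

$$
\text{error of the Gaussian approximation}\ \lesssim\ \sqrt d\;\omega\big(\sqrt{d/n}\big).
$$

This bound

- assumes only population moments, taken one direction at a time;
- needs no concavity and no Hessian of the log-likelihood;
- holds at a fixed parameter, including under misspecification;
- controls total variation, means and covariances;
- cannot be improved for any $\omega$, by any choice of Gaussian.

The proof never expands the log-likelihood uniformly over a neighborhood. It examines the gradient at a single posterior draw and shows that, given this draw, the observations are still nearly a martingale difference sequence for the quantity we need.

### 1.3 Related work

| Work | Regularity | Dimension |
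|---|---|---|
| van der Vaart (1998, Theorem 10.1), after Le Cam | derivative in quadratic mean | fixed |
| Ghosal (2000) | exponential family | $d^3\log d\ll n$ |
| Spokoiny (2013); Panov and Spokoiny (2015) | exponential moments of derivatives | $d^3\ll n$ |
| KGB | observed third derivative, uniformly | $d^2\ll n$ |
| Katsevich (2025) | observed Hessian, uniformly | $d^2\ll n$ |
| Present work | quadratic-mean derivative with modulus $\omega$ | $d\,\omega(\sqrt{d/n})^2\ll1$ |

*Table 1: Sufficient conditions for a Gaussian posterior, with model constants treated as bounded.*

The closest results are those of KGB and Katsevich (2025). The latter derives Bernstein–von Mises theorems with $d^2\ll n$ for generalized linear models and multinomial data from a deterministic Laplace bound. Katsevich (2023) shows that the rate $d/\sqrt n$ is sharp for the Laplace approximation itself. Our lower bound applies to all Gaussians. Katsevich and Katsevich (2026) reach larger dimensions using higher derivatives and non-Gaussian corrections.

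Misspecified and generalized posteriors in fixed dimension are treated by Chernozhukov and Hong (2003), Kleijn and van der Vaart (2012), Miller (2021) and, under concavity, Brunel (2026). Belloni and Chernozhukov (2009) allow nonsmooth criteria in slowly growing dimension, through uniform expansions.

Several of our tools are borrowed. KGB apply a log-Sobolev inequality for the posterior on a ball. We apply the one for the Gaussian, an option that they and Dehaene (2019, Proposition 4) set aside because it leaves an integral against the posterior. To bound that integral we leave out one observation, as in the cavity method; Sáenz and Sur (2026) use this method for posterior marginals in generalized linear models. Controlling a dependent sum through single-site conditional means is in the spirit of Chatterjee (2007). Our concentration lemma uses Le Cam's covering of shells and a fractional-power version of the martingale argument of Walker (2004).

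### 1.4 Structure of the paper

Section 2 gives the assumptions and classes of models that satisfy them. Section 3 states the upper and lower bounds, Section 4 discusses them, and Section 5 explains the proof. Section 6 gives an approximation that does not involve the true parameter. Sections 7 and 8 contain examples and conclusions. All proofs are in the appendices.

## 2 Setup, assumptions and notation

### 2.1 Setup

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the $L^2(P)$ norm. The Euclidean norm is $|\cdot|$. The letter $e$, when it denotes a vector, is a unit vector, and $v_e=v\cdot e$.

Let $p_\theta(x)\ge0$, for $\theta\in\Theta\subset\mathbb R^d$, be jointly measurable. It need not be a density in $x$. Fix $\theta_0$ with $p_{\theta_0}>0$ almost surely, and a positive definite matrix $J$. In a well-specified model, these are the true parameter and its Fisher information. In general, $J$ plays the role of the curvature of the population criterion.

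We work throughout in the coordinates
$$t=J^{1/2}(\theta-\theta_0),$$
so all statements are affine invariant. Let $\pi$ be the density of the prior $\Pi$ in these coordinates, and put

$$
L_n(t)=\prod_{i=1}^n\frac{p_t}{p_0}(X_i),\qquad \Pi_n(dt)\propto L_n(t)\pi(t)\,dt,
$$

$$
W_t=\sqrt{p_t/p_0}-1,\qquad K(t)=P(2W_t-W_t^2),\qquad \rho=\sqrt{d/n}.
$$

Since $\log(p_t/p_0)=2\log(1+W_t)$, the function $K$ is a second-order substitute for the expected log-likelihood ratio. It stays finite when $p_t$ has zeros.

Fix a ball $B=\{|t|\le\delta_0\}\subset\Theta$. For a probability measure $\nu$, let $\nu^B$ be $\nu$ conditioned on $B$. A *modulus* is a nondecreasing function $\omega$ on $(0,\delta_0]$ such that $\omega(\delta)/\delta$ is nonincreasing and at least $1$. If a posterior is undefined, we count its truncated error as $1$.

### 2.2 Assumptions

**Assumption 1.** There are a modulus $\omega$, a number $\sigma\ge1$ and a score $g\in L^2(P)^d$ with $Pg=0$ and $Pgg^T\preceq\sigma^2I$, such that the following hold for all $\delta\le\delta_0$, all $|s|,|t|\le\delta$ and all $e$:

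(a) $\|2(W_t-W_s)-g\cdot(t-s)\|\le\omega(\delta)\,|t-s|$;

(b) $\|g_e\min(1,\delta|g_e|)\|\le\omega(\delta)$;

(c) $\big|K(t)-K(s)+\tfrac12(|t|^2-|s|^2)\big|\le\delta\,\omega(\delta)\,|t-s|$.

**Remark.** Part (a) says that the quadratic-mean derivative moves by at most $\omega(\delta)$ within distance $\delta$. It quantifies continuous differentiability, which is slightly more than differentiability at one point. Part (b) is a Lindeberg condition, and its left side is at most $\delta\|g_e^2\|$. Part (c) identifies $J$ as the curvature. For well-specified models, Proposition 1 shows that (c) is automatic, and that (b) is automatic for Hölder exponents below one.

**Assumption 2.** The function $\log\pi$ is $M_1$-Lipschitz on $B$.

The last assumption is used only to bound the posterior mass outside $B$.

**Assumption 3.** There are $\kappa>0$ and a test $\phi=\phi(X_1,\dots,X_n)\in[0,1]$ such that
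$$\mathbb E\phi\le e^{-n\kappa},\qquad \sup_{t\notin B}\mathbb E[(1-\phi)L_n(t)]\le e^{-n\kappa}.$$

**Remark.** In a well-specified model this follows from the usual exponentially consistent tests. Suppose the distributions outside $B$ have Hellinger distance at least $h_0$ from $P$. Suppose also that they are covered by $e^{nh_0^2/16}$ Hellinger balls of radius $h_0/4$ centered among them. Then the Le Cam–Birgé tests give $\kappa=h_0^2/16$ (Ghosal and van der Vaart, 2017, Appendix D).

The approximating Gaussian is the classical one:
$$
\gamma_n=\mathcal N(\hat t,\,I/n),\qquad \hat t=\frac1n\sum_{i=1}^ng(X_i).
$$
In the original coordinates its covariance is $(nJ)^{-1}$.

### 2.3 Models satisfying the assumptions

The following propositions are proved in Appendix A.

**Proposition 1 (Well-specified models).** *Let $p_t$ be probability densities with respect to $\mu$, let $P$ have density $p_0$, and put $\xi_t=\sqrt{p_t}$. Suppose that $Pg=0$, $Pgg^T=I$, and for all $\delta\le\delta_0$,*
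$$
\|2(\xi_t-\xi_s)-\xi_0\,g\cdot(t-s)\|_{L^2(\mu)}\le\omega_0(\delta)|t-s|,\qquad |s|,|t|\le\delta, \tag{2.1}
$$
*where $\omega_0\le1$. Then (a) holds with $\omega_0$ and (c) holds with $3\omega_0$.*

*Suppose that (2.1) holds with $\omega_0(\delta)=A\delta^\alpha$ for all $\delta\le A^{-1/\alpha}$, where $A\ge1$ and $0<\alpha<1$. Then Assumption 1 holds for every $\delta_0\le A^{-1/\alpha}$, with $\sigma=1$ and $\omega(\delta)=12(1-\alpha)^{-1/2}A\delta^\alpha$.*

**Proposition 2 (Smooth models).** *Let the model be well specified and let $J$ be the Fisher information. Suppose that $p_t$ is positive and twice continuously differentiable in $t$, and that for all $t\in B$ and all $e$,*
$$
\int\Big(\frac{\partial_ep_t}{p_t}\Big)^4p_t\,d\mu\le A^2,\qquad \int\Big(\frac{\partial_e^2p_t}{p_t}\Big)^2p_t\,d\mu\le A^2. \tag{2.2}
$$
*If $\delta_0\le1/(5A)$, then Assumption 1 holds with $\sigma=1$ and $\omega(\delta)=5A\delta$.*

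**Proposition 3 (Generalized posteriors).** *Let $\ell_t=\log p_t$ be locally Lipschitz in $t$. Let $A\ge1$ and $\delta_0\le1/(4A)$, let $\omega_1$ be a modulus, and let $Pg=0$. Suppose that for almost every $t\in B$ and all $e$,*
$$
P\exp(|\partial_e\ell_t|/A)\le2,\qquad P\exp(|g_e|/A)\le2,
$$
$$
\|\partial_e\ell_t-g_e\|\le\omega_1(|t|),\qquad |P\nabla\ell_t+t|\le|t|\,\omega_1(|t|).
$$
*Then Assumption 1 holds with $\sigma=2A$ and $\omega(\delta)=\omega_1(\delta)+CA^3\delta$, where $C$ is an absolute constant.*

## 3 Main results

Define
$$
\varepsilon=\sqrt d\;\omega(\rho)+\frac{M_1}{\sqrt n}+\frac{\rho}{\delta_0}.
$$

### 3.1 Control over the Kullback–Leibler divergence

**Theorem 1.** *There are constants $c_0,C>0$, depending only on $\sigma$, with the following property. If Assumptions 1 and 2 hold, $\omega(\delta_0)\le c_0$ and $\rho\le\delta_0$, then*
$$
\mathbb E\big[1\wedge \mathrm{KL}(\Pi_n^B\,\|\,\gamma_n)\big]\le C\varepsilon^2 .
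$$

**Remark.** The radius $\delta_0$ need not shrink with $n$. If it is chosen so that $\omega(\delta_0)=c_0$, then $\rho/\delta_0\le\omega(\rho)/c_0$, and the last term of $\varepsilon$ is absorbed by the first. For well-specified models $\sigma=1$, so the constants are absolute.

### 3.2 Control over total variation, means and covariances

Let $\nu_n$ be the law of $\sqrt n(T-\hat t)$ when $T\sim\Pi_n$. With $\mathcal W_2$ the 2-Wasserstein distance and $\|\cdot\|_F$ the Frobenius norm, put
$$
\mathcal D_n=\mathrm{TV}(\nu_n,\mathcal N(0,I))+\mathcal W_2(\nu_n,\mathcal N(0,I))+\|\mathrm{Cov}(\nu_n)-I\|_F .
$$

**Theorem 2.** *Under the conditions of Theorem 1,*
$$
\mathbb E\,\mathrm{TV}(\Pi_n,\gamma_n)\le C\varepsilon+\mathbb E\,\Pi_n(B^c). \tag{3.1}
$$
*If Assumption 3 also holds and $m_2=\int|t|^2\pi(t)\,dt$, then*
$$
\mathbb E[1\wedge\mathcal D_n^2]\le C\Big(\varepsilon^2+e^{-cn\kappa}+\frac{m_2}{\pi(0)}(16n)^{d/2+1}e^{-n\kappa/2}\Big). \tag{3.2}
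$$
*The constants $c,C>0$ depend only on $\sigma$.*

**Remark.** The only global input in (3.1) is posterior consistency at the fixed radius $\delta_0$, which any Bernstein–von Mises theorem implies. The last term of (3.2) has the same form as the tail term in KGB's covariance bound.

### 3.3 No Gaussian does better

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\omega$ be any modulus with $\omega(\delta_0)\le1/3$, and let $d,n$ satisfy $\rho\le c\delta_0$. Then there is a well-specified model on $\Theta=B$ that satisfies Assumption 1 with $\sigma=1$ and modulus $9\omega$, and for which the following holds under the uniform prior. Every data-dependent Gaussian $\gamma'$ satisfies*
$$
\mathbb E\,\mathrm{TV}(\Pi_n,\gamma')\ge c\min\{1,\sqrt d\;\omega(\rho)\}.
$$

## 4 Discussion of the bounds

### 4.1 Dependence on the sample size and the dimension

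For $\omega(\delta)\asymp\delta^\alpha$ with $0<\alpha\le1$, the leading term is
$$
\big(d^{1+\alpha}/n^{\alpha}\big)^{1/2}.
$$
Suppose the posterior is consistent and $M_1=o(\sqrt n)$. Then $d=o(n^{\alpha/(1+\alpha)})$ suffices for asymptotic normality. By Theorem 3, this condition is also necessary over the class. A Lipschitz derivative gives $d^2\ll n$. The exponent $\alpha=1/2$, which is typical of criteria with kinks, gives $d^3\ll n$.

When $\alpha=1$, our covariance bound is of order $d/\sqrt n$ in Frobenius norm. The corresponding bound of KGB is of order $d^{3/2}/\sqrt n$ in operator norm.

### 4.2 Dependence on the data

The bounds of KGB hold for each data set and can be evaluated from it. Ours are expectations over i.i.d. data and involve population quantities. They tell us in advance which models and dimensions admit a Gaussian approximation, but they do not certify a given data set.

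We make no claim about the posterior mode or the observed Hessian, neither of which need exist. When our bound tends to zero, $\mathcal N(m,H^{-1}/n)$ is accurate in total variation as soon as $\sqrt n|m-\hat t|$ and $\|H-I\|_F$ tend to zero in probability.

## 5 Our proof techniques

The Gaussian log-Sobolev inequality bounds the divergence by a posterior average of the squared gradient of $\log(d\Pi_n/d\gamma_n)$. Apart from the prior, this gradient is $\sum_iy_t(X_i)$, where
$$y_t=\nabla\log p_t-g+t.$$
At a fixed $t$ with $|t|\approx\rho$, the summands are independent and nearly centered, with total variance about $nd\,\omega(\rho)^2$. That would give the theorem. However, we need the sum at a posterior draw $T$, which depends on all the observations.

We handle this dependence exactly. Let $\nu$ be the posterior without $X_i$, and let $m=\int(p_s/p_0)\,\nu(ds)$. Given $T$ and the other observations, $X_i$ has density proportional to $(p_T/p_0)/m$ with respect to $P$. This tilt is within about $\rho$ of a constant in Hellinger distance.

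Each one-dimensional projection of $y_T$ has norm about $\omega(\rho)$. The tilt therefore moves the mean of $y_T(X_i)$ by only about $\rho\,\omega(\rho)$ in Euclidean norm, with no further factor of $d$. The total drift is $n\rho\,\omega(\rho)=\sqrt{nd}\,\omega(\rho)$, which is the size of the fluctuations.

The argument needs $m$ to be bounded below. We arrange this by *raising* each likelihood ratio to at least $1/4$. The raised likelihood dominates the original one, so no posterior mass is lost. The same conditional formula shows that the two likelihoods agree at most posterior draws.

## 6 Further results: a Gaussian that does not use the true parameter

One Fisher scoring step from one posterior draw recovers the whole posterior to the same accuracy. Let $I_t$ be the Fisher information at $t$, and let $S_n(t)$ be the sum of the $n$ scores at $t$. For $T\sim\Pi_n$, define
$$
\check\gamma_n=\mathcal N\big(T+(nI_T)^{-1}S_n(T),\ (nI_T)^{-1}\big),
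$$
with an arbitrary value when this is undefined. The formula is affine equivariant, so it requires neither $\theta_0$ nor $J$.

**Corollary 4.** *Let the model be well specified and satisfy (2.1) with $Pgg^T=I$ and $\omega_0\le\omega$. Under the conditions of Theorem 1,*
$$
\mathbb E\,\mathrm{TV}(\Pi_n,\check\gamma_n)\le C\varepsilon+2\,\mathbb E\,\Pi_n(B^c).
$$

## 7 Example applications

### 7.1 Heavy-tailed covariates: logistic regression with Student's t prior

Consider well-specified logistic regression with $J\succeq\lambda I$. Assume only that the covariates satisfy $\mathbb E(x\cdot e)^4\le a^2$ for all $e$. In the original coordinates,
$$|\partial_ep/p|\le|x\cdot e|,\qquad |\partial_e^2p/p|\le(x\cdot e)^2,$$
so (2.2) holds with $A=a/\lambda$.

The standard multivariate t prior with $k$ degrees of freedom has $M_1\le(k+d)/(2\sqrt{k\lambda})$. Hence $\varepsilon\le C(a,\lambda,k)\,d/\sqrt n$. KGB obtain this rate for logistic regression with Gaussian covariates. For Theorem 1, four moments suffice.

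### 7.2 Latent variables and mixtures

Suppose we observe only part of a complete datum with density $q_t$, and that we may differentiate under the integral sign. Then $\partial_ep_t/p_t$ and $\partial_e^2p_t/p_t$ are conditional expectations of the corresponding ratios for $q_t$. By Jensen's inequality, (2.2) passes from the complete-data model to the observed one.

For example, take a finite mixture of identity-covariance Gaussians with known weights and unknown means. If $J\succeq\lambda I$, then (2.2) holds with $A=\sqrt3/\lambda$, for any number of components and any ambient dimension. Theorem 1 then describes the posterior around each labeling of the true means, with error $C(\lambda)(d+M_1)/\sqrt n$.

## 8 Conclusions and future work

Continuity of one quadratic-mean derivative determines the worst-case accuracy of Gaussian approximation to a posterior, jointly in $d$ and $n$. The range $d^2\ll n$ does not require uniform control of the observed likelihood.

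We have not optimized the constants, and we treat only i.i.d. data. Natural next steps are to allow dependent observations and to estimate $\omega$ from the sample.

## Appendix A. Proofs of Propositions 1–3

### A.1 Proof of Proposition 1

Restricting (2.1) to $\{\xi_0>0\}$ gives (a).

Since $\xi_t$ and $\xi_0$ are unit vectors in $L^2(\mu)$,
$$
K(t)=-\|\xi_t-\xi_0\|^2_{L^2(\mu)}-\|(\xi_t-\xi_0)1_{\{\xi_0>0\}}\|^2_{L^2(\mu)} .
$$
Each function inside a norm has the form $\frac12\xi_0\,g\cdot t+r_t$, where $r_0=0$ and $r$ is $\omega_0(\delta)/2$-Lipschitz on $\{|t|\le\delta\}$. Its squared norm is therefore
$$|t|^2/4+\langle\xi_0\,g\cdot t,r_t\rangle+\|r_t\|_{L^2(\mu)}^2.$$
The last two terms together have Lipschitz constant at most $\delta\omega_0+\delta\omega_0^2/2\le\frac32\delta\omega_0$. This gives (c).

For (b), use $W_{\pm\delta e}\ge-1$. Where $\delta|g_e|\ge4$, one of the two functions $2W_{\pm\delta e}\mp\delta g_e$ is at least $\delta|g_e|/2$. So (a) implies
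$$
P[g_e^2\,1\{\delta|g_e|\ge4\}]\le8A^2\delta^{2\alpha}.
$$
This also holds when $A\delta^\alpha>1$, because $Pg_e^2=1$. Applying it with $4\delta/v$ in place of $\delta$,
$$
P[g_e^2\min(1,\delta^2g_e^2)]=\int_0^12v\,P[g_e^21\{\delta|g_e|>v\}]\,dv\le\frac{128A^2\delta^{2\alpha}}{1-\alpha}.\qquad∎
$$

### A.2 Proof of Proposition 2

By polarization, $\partial_e\partial_{e'}p_t/p_t$ has norm at most $A$ in $L^2(p_t\,d\mu)$. Also,
$$
2\partial_e\partial_{e'}\xi_t=\xi_t\Big(\frac{\partial_e\partial_{e'}p_t}{p_t}-\frac{\partial_ep_t\,\partial_{e'}p_t}{2p_t^2}\Big),
$$
which has $L^2(\mu)$ norm at most $3A/2$. Integrating twice along segments gives (2.1) with $\omega_0(\delta)=3A\delta/2$. The score $g$ is centered, as in every model differentiable in quadratic mean. Proposition 1 gives (a) and (c). Finally, $1\le\|g_e^2\|\le A$, which gives (b). ∎

### A.3 Proof of Proposition 3

Jensen's inequality along the segment $[0,t]$ gives
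$$P\exp\big(|\ell_t-\ell_0|/(A|t|)\big)\le2$$
for almost every $t$. By Fatou's lemma it holds for every $t\ne0$. Since $A|t|\le1/4$, it follows that $\|W_t\|_{L^4(P)}\le CA|t|$.

Now
$$2\partial_eW_t=(1+W_t)\,\partial_e\ell_t,\qquad \partial_eK(t)=P[(1-W_t^2)\,\partial_e\ell_t].$$
Hölder's inequality gives
$$
\|2\partial_eW_t-g_e\|\le\omega_1(|t|)+CA^2|t|,\qquad |\nabla K(t)+t|\le|t|\,\omega_1(|t|)+CA^3|t|^2 .
$$
Integrating along segments gives (a) and (c) for almost every pair $(s,t)$, and then for all pairs by continuity. Part (b) follows from $\|g_e^2\|\le CA^2$, and $\|g_e\|\le2A$. ∎

## Appendix B. Proof of Theorem 1

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\sigma$. We may assume $\varepsilon\le1$. Then $M_1\le\sqrt n$ and
$$\varepsilon_0:=\sqrt d\,\omega(\rho)\le1.$$
We take $c_0\le1/6$. Since $\rho\le\delta_0\le c_0$, this also forces $n\ge2$.

### B.1 Raising the likelihood

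By (a), $\|W_t-W_s\|\le\sigma|t-s|$ on $B$. By Rademacher's theorem for Hilbert-valued maps, $t\mapsto2W_t$ has an $L^2(P)$ derivative $D_t$ at almost every $t$. At such points, (a) and (c) give
$$
\|D_t\cdot e-g_e\|\le\omega(|t|),\qquad \big|P[D_t(1-W_t)]+t\big|\le|t|\,\omega(|t|). \tag{B.1}
$$

Choose a jointly measurable version of $D$. Testing against a countable dense family of smooth functions and using Fubini's theorem shows the following. For $P$-almost every $x$, the function $t\mapsto2W_t(x)$ lies in the Sobolev space $H^1(B)$ and has weak gradient $D_t(x)$.

Define
$$
w_t=\max(1+W_t,\tfrac12),\qquad U_t=w_t-1,\qquad a_t=2\nabla w_t=D_t1\{W_t>-\tfrac12\},
$$
$$
f=g\,1\{|g|\le\sqrt n\},\qquad y_t=a_t/w_t-f+t .
$$
Note that $|U_t|\le|W_t|$ and $\|w_t-w_s\|\le\sigma|t-s|$. The raised likelihood and its posterior are
$$
\tilde L_k(t)=\prod_{i\le k}w_t(X_i)^2,\qquad \tilde\Pi_k(dt)\propto1_B(t)\,\tilde L_k(t)\,\pi(t)\,dt.
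$$
The normalizing constant is positive and almost surely finite.

### B.2 Estimates for one observation

Put $\psi(x)=\min(x^2,x^4)$. Comparing $|x|$ with $|v|$ shows that
$$
\psi(x+v)\le16\psi(x)+16v^2,\qquad x^2\min(1,v^2)\le\psi(x)+\psi(v). \tag{B.2}
$$
Part (b) says that $P\psi(\delta g_e)\le\delta^2\omega(\delta)^2$. Combining this with (a) and the first inequality of (B.2),
$$
P\psi(W_t)\lesssim|t|^2\omega(|t|)^2,\qquad\text{and so}\qquad P(W_t\le-\tfrac12)\lesssim|t|^2\omega(|t|)^2. \tag{B.3}
$$
The function $\chi(x)=x^2/(1+x)$ is convex on $[0,\infty)$, and $\psi(x)/2\le\chi(x^2)\le\psi(x)$. Since $|g|^2/n=d^{-1}\sum_j\rho^2g_j^2$, Jensen's inequality gives
$$
P\psi(|g|/\sqrt n)\le2\rho^2\omega(\rho)^2. \tag{B.4}
$$

**Lemma 5.** *The following holds for almost every $t\in B$. Let $\max(\rho,|t|)\le\delta\le\delta_0$ and $\eta=\omega(\delta)$. Let $m\ge1/4$ be any function with $\|\sqrt m-1\|\le\sigma\delta$. Then*
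$$
P[|y_t|^2w_t^2/m]\lesssim n\delta^2\eta^2,\qquad \big|P[y_tw_t^2/m]\big|\lesssim\zeta:=\delta\eta+\sqrt n\,\delta^2\eta^2 .
$$

*Proof.* We drop the subscript $t$. Apply the second inequality of (B.2) with $x=\delta g_e$, and with $v=W$ or $v=|g|/\sqrt n$. By (B.3) and (B.4),
$$
\|g_e\min(1,|W|)\|\lesssim\eta,\qquad \|g_e-f_e\|\lesssim\eta. \tag{B.5}
$$
Together with (a), (B.1) and (B.3), this yields
$$
\|a_e-f_e\|\lesssim\eta,\qquad \|2W-g\cdot t\|+\|2U-g\cdot t\|\lesssim\delta\eta. \tag{B.6}
$$
We will also use $\delta\le\eta$ and $d\le n\delta^2$.

*Second moment.* Write $yw=(a-f)-fU+tw$. Summing (B.6) over a basis gives $P|a-f|^2\lesssim d\eta^2$. By (B.2),
$$
|f|^2U^2\le nU^2\min(1,|g|^2/n)\le n\psi(U)+n\psi(|g|/\sqrt n),
$$
so $P[|f|^2U^2]\lesssim n\delta^2\eta^2$. Finally, $|t|^2Pw^2\lesssim\eta^2$. Since $1/m\le4$, the first claim follows.

*Mean.* Put $M=1/m-1$. Then $|M|\le\min(3,6|\sqrt m-1|)$, so
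$$\|M\|\lesssim\delta,\qquad \|wM\|\le\|M\|+3\|U\|\lesssim\delta.$$
For each $e$,
$$
y_e\,w^2/m=a_ew-f_ew^2+t_e\,w^2/m+(a_e-f_e)wM-f_eUwM .
$$
We take the expectations of the five terms in order.

1. By (B.3) and Cauchy–Schwarz, $P[a_ew]=P[D_e(1+W)]+O(\delta\eta)$. Write $1+W=(1-W)+2W$, and use (B.1) and (B.6). This gives
$$P[a_ew]=-t_e+P[g_e\,g\cdot t]+O(\delta\eta).$$

2. Expand $P[f_ew^2]=Pf_e+2P[f_eU]+P[f_eU^2]$. Since $Pg=0$, (B.4) gives $|Pf_e|\le\sigma P(|g|>\sqrt n)^{1/2}\lesssim\delta\eta$. By (B.5) and (B.6), $2P[f_eU]=P[g_e\,g\cdot t]+O(\delta\eta)$. Splitting at $|U|=1$,
$$P[|f_e|U^2]\le\sigma(P\psi(U))^{1/2}+\sqrt n\,P\psi(U)\lesssim\zeta.$$
Hence $P[f_ew^2]=P[g_e\,g\cdot t]+O(\zeta)$.

3. We have $|P[w^2/m]-1|\le4\|w-\sqrt m\|\,\|w+\sqrt m\|\lesssim\delta$. So the third term has expectation $t_e+O(\delta\eta)$.

4. By (B.6) and Cauchy–Schwarz, the fourth term has expectation $O(\delta\eta)$.

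5. Splitting at $|U|=1$ and using (B.5),
$$P|f_eUwM|\le2\|g_e\min(1,|W|)\|\,\|M\|+6\sqrt n\,P\psi(U)\lesssim\zeta.$$

The leading terms cancel. Taking the supremum over $e$ proves the second claim. ∎

### B.3 Concentration of the raised posterior

**Lemma 6.** *If $c_0$ is small enough, then $\mathbb E\int|t|^8\,d\tilde\Pi_k\lesssim\rho^8$ for $k\in\{n-1,n\}$.*

*Proof.* For $u\ge-1/2$ and $|\beta|\le1/2$,
$$
(1+u)^{2\beta}=1+\beta(2u-u^2)+2\beta^2u^2+O\big(|\beta|\min(|u|^3,u^2)\big).
$$
By Cauchy–Schwarz and (B.3), $P\min(|U_t|^3,U_t^2)\lesssim c_0|t|^2$. By (B.3) and (c), $P(2U_t-U_t^2)=-|t|^2/2+O(c_0|t|^2)$. We can therefore fix $\beta\in(0,1/2)$ and $c_0$, depending only on $\sigma$, so that on $B$,
$$
Pw_t^{2\beta}\le1-\beta|t|^2/4,\qquad Pw_t^{-2\beta}\le1+\beta|t|^2. \tag{B.7}
$$

*Denominator.* Let $B_r=\{|t|\le r\}$ with $r\le\delta_0$. Jensen's inequality and (B.7) give
$$
\mathbb E\Big(\int_{B_r}\tilde L_k\,d\Pi\Big)^{-\beta}\le\Pi(B_r)^{-\beta}e^{\beta kr^2}. \tag{B.8}
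$$

*Numerator.* Partition $B\cap\{r<|t|\le2r\}$ into at most $C^d$ cells of diameter at most $r/(8\sigma)$. Let $Q$ be a cell, let $s\in Q$, and let $\nu$ be any probability measure on $Q$. Then
$$
\Big(\int w_t^2\,d\nu\Big)^\beta\le\int\big[(1-\beta)w_s^{2\beta}+\beta w_s^{2\beta-2}w_t^2\big]d\nu\le\int\big[w_t^{2\beta}+8\beta(w_t-w_s)^2\big]d\nu .
$$
The first inequality is concavity. The second is Taylor's theorem on $[1/2,\infty)$. By (B.7), the $P$-expectation of the right side is at most $1-\beta r^2/8$.

Each new observation $X$ multiplies $\int_Q\tilde L_j\,d\Pi$ by a factor $\int w_t(X)^2\,d\nu$, where $\nu$ depends only on earlier observations. Conditioning successively,
$$
\mathbb E\Big(\int_Q\tilde L_k\,d\Pi\Big)^{\beta}\le\Pi(Q)^\beta e^{-\beta kr^2/8}.
$$

*Ratio.* Use $\tilde\Pi_k(Q)\le\tilde\Pi_k(Q)^{\beta/2}$, Cauchy–Schwarz, and (B.8) at radius $r/4$:
$$
\mathbb E\,\tilde\Pi_k(Q)\le\Big(\frac{\Pi(Q)}{\Pi(B_{r/4})}\Big)^{\beta/2}e^{-\beta kr^2/32}\le\big(8^de^{3\sqrt n\,r}\big)^{\beta/2}e^{-\beta nr^2/64}.
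$$
If $r$ exceeds a large multiple of $\rho$, then $d+\sqrt n\,r$ is a small multiple of $nr^2$. For such $r$, summing over cells and dyadic shells gives $\mathbb E\,\tilde\Pi_k(|t|>r)\lesssim e^{-cnr^2}$. Integrating in $r$ proves the lemma. ∎

### B.4 Leaving out one observation

Given the data, draw $T\sim\tilde\Pi_n$. Put
$$
Y=\sum_{i=1}^ny_T(X_i),\qquad \Delta_n=\tilde\Pi_n\big\{t:\ W_t(X_i)<-\tfrac12\text{ for some }i\big\}.
$$

**Lemma 7.** *We have $\mathbb E|Y|^2\lesssim n\varepsilon_0^2$ and $\mathbb E\Delta_n\lesssim\varepsilon_0^2$.*

*Proof.* Write $Y_i=y_T(X_i)$ and $b_i=\mathbb E[Y_i\mid T,(X_j)_{j\ne i}]$. Let
$$\nu=\tilde\Pi_{n-1},\qquad m(x)=\int w_s(x)^2\,\nu(ds).$$
By Bayes' formula, given $X_1,\dots,X_{n-1}$, the pair $(T,X_n)$ has law
$$
\frac{w_t(x)^2}{m(x)}\,\nu(dt)\,P(dx). \tag{B.9}
$$

Clearly $m\ge1/4$. The triangle inequality in $L^2(\nu)$ gives $(\sqrt m-1)^2\le\int U_s^2\,d\nu$. Hence
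$$\|\sqrt m-1\|\le\sigma\bar\delta,\qquad\text{where }\bar\delta^2=\int|s|^2\,d\nu.$$
Also, by Jensen's inequality, $q(t):=P[w_t^2/m]\ge1/(4Pm)\gtrsim1$.

Apply Lemma 5 with $\delta=\max(\rho,|t|,\bar\delta)$, and put $\lambda=\delta/\rho\ge1$. Since $\omega$ is a modulus, $\sqrt n\,\delta\,\omega(\delta)\le\lambda^2\varepsilon_0$. By Lemma 6 and Jensen's inequality, $\mathbb E\int\lambda^8\,d\nu\lesssim1$. Therefore (B.9) gives
$$
\mathbb E|Y_n|^2=\mathbb E\int P[|y_t|^2w_t^2/m]\,d\nu\lesssim\varepsilon_0^2,
$$
$$
\mathbb E|b_n|^2=\mathbb E\int\frac{|P[y_tw_t^2/m]|^2}{q(t)}\,d\nu\lesssim\frac{\varepsilon_0^2+\varepsilon_0^4}{n}\lesssim\frac{\varepsilon_0^2}{n}.
$$
By symmetry, the same bounds hold for every index $i$.

Let $\mathcal F_i=\sigma(T,X_1,\dots,X_i)$. The tower property gives $\mathbb E[Y_i\mid\mathcal F_{i-1}]=\mathbb E[b_i\mid\mathcal F_{i-1}]$. The differences $Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]$ are orthogonal. Hence
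$$
(\mathbb E|Y|^2)^{1/2}\le\Big(\sum_i\mathbb E|Y_i|^2\Big)^{1/2}+\sum_i(\mathbb E|b_i|^2)^{1/2}\lesssim\sqrt n\,\varepsilon_0 .
$$

Finally, $w_t^2/m\le1$ on $\{W_t<-1/2\}$. A union bound, (B.9) and (B.3) give
$$
\mathbb E\Delta_n\le n\,\mathbb E\int P(W_t<-\tfrac12)\,d\nu\lesssim\varepsilon_0^2.\qquad∎
$$

### B.5 Conclusion

Let $\tilde\gamma=\mathcal N(n^{-1}\sum_if(X_i),\,I/n)$ and $F=\log(d\tilde\Pi_n/d\tilde\gamma^B)$. Almost surely, $F\in H^1(B)$ and
$$\nabla F(t)=\nabla\log\pi(t)+\sum_iy_t(X_i).$$
By Lemma 7, $\int|\nabla F|^2d\tilde\Pi_n$ is almost surely finite. Truncating $F$ then shows that $e^{F/2}\in H^1(B)$.

The Bakry–Émery criterion on a convex set (Bakry and Émery, 1985; Schlichting, 2019, Theorem A1) gives the log-Sobolev inequality
$$\mathrm{KL}(\tilde\Pi_n\|\tilde\gamma^B)\le\frac1{2n}\int|\nabla F|^2\,d\tilde\Pi_n.$$
Consequently,
$$
\mathbb E\,\mathrm{KL}(\tilde\Pi_n\|\tilde\gamma^B)\le\frac{M_1^2+\mathbb E|Y|^2}{n}\lesssim\varepsilon^2. \tag{B.10}
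$$
It remains to undo three modifications.

*The raised likelihood.* We have $L_n\le\tilde L_n$, with equality outside a set of $\tilde\Pi_n$-measure $\Delta_n$. So on the event $\{\Delta_n\le1/2\}$,
$$
\int_BL_n\,d\Pi\ge\frac12\int_B\tilde L_n\,d\Pi,\qquad \Pi_n^B\le2\tilde\Pi_n,\qquad \mathrm{TV}(\Pi_n^B,\tilde\Pi_n)\le\Delta_n. \tag{B.11}
$$
Let $\varphi(u)=u\log u-u+1$. For $0\le u\le2v$,
$$
\varphi(u)\lesssim\varphi(v)+(\sqrt u-\sqrt v)^2 .
$$
Indeed, for $u\le8$ this follows from $\varphi(u)\lesssim(\sqrt u-1)^2$ and $(\sqrt v-1)^2\le\varphi(v)$. For $u>8$ we have $v>4$, so $\varphi(u)\le\varphi(2v)\lesssim\varphi(v)$.

Apply this inequality to the densities of $\Pi_n^B$ and $\tilde\Pi_n$ with respect to $\tilde\gamma^B$. On $\{\Delta_n\le1/2\}$ we obtain
$$
\mathrm{KL}(\Pi_n^B\|\tilde\gamma^B)\lesssim\mathrm{KL}(\tilde\Pi_n\|\tilde\gamma^B)+\Delta_n .
$$
By Lemma 7, the complementary event has probability $O(\varepsilon_0^2)$.

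*The truncated score.* By (B.4), $\tilde\gamma=\gamma_n$ except with probability at most $nP(|g|>\sqrt n)\le2\varepsilon_0^2$.

*The conditioning of the Gaussian.* We have
$$\mathrm{KL}(\Pi_n^B\|\gamma_n)=\mathrm{KL}(\Pi_n^B\|\gamma_n^B)-\log\gamma_n(B).$$
By Chebyshev's inequality,
$$
\mathbb E[1\wedge(-\log\gamma_n(B))]\le2\,\mathbb E\gamma_n(B^c)\le2(1+\sigma^2)\rho^2/\delta_0^2 .
$$

Combining these three estimates with (B.10) proves Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 4

We may again assume $\varepsilon\le1$.

### C.1 Proof of Theorem 2

Bound (3.1) follows from Theorem 1, Pinsker's inequality and the identity $\mathrm{TV}(\Pi_n,\Pi_n^B)=\Pi_n(B^c)$. We now prove (3.2).

*Inner part.* Let $\mathcal D_n^B$ be $\mathcal D_n$ computed for $\Pi_n^B$, and put $k=\mathrm{KL}(\Pi_n^B\|\gamma_n)$. The inequalities of Pinsker and Talagrand (1996) bound the first two terms of $\mathcal D_n^B$ by $\sqrt{k/2}$ and $\sqrt{2k}$.

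Let $\lambda_j$ be the eigenvalues of $n\,\mathrm{Cov}(\Pi_n^B)$. The Gaussian maximizes entropy for a given covariance, so
$$2k\ge\sum_j(\lambda_j-1-\log\lambda_j).$$
If $k\le1$, then every $\lambda_j\le5$, and each summand is at least $(\lambda_j-1)^2/10$. Thus $1\wedge(\mathcal D_n^B)^2\lesssim1\wedge k$.

*Outer part.* Put $\tau=n\int_{B^c}|t|^2\,d\Pi_n$. Since $n\delta_0^2\ge1$, we have $\Pi_n(B^c)\le\tau$.

View $\Pi_n$ as a mixture of its conditional laws on $B$ and on $B^c$. Every point of $B$ has smaller norm than every point of $B^c$. Moving the outer component onto $\Pi_n^B$ therefore gives $n\mathcal W_2(\Pi_n,\Pi_n^B)^2\le4\tau$. The covariance formula for a mixture gives $n\|\mathrm{Cov}\,\Pi_n-\mathrm{Cov}\,\Pi_n^B\|_F\le6\tau$. Hence
$$
1\wedge\mathcal D_n^2\lesssim(1\wedge k)+(1\wedge\tau).
$$

By (B.8) with $r=\rho$, Markov's inequality and (B.11),
$$
\int L_n\,d\Pi\ge\tfrac12\Pi(B_\rho)e^{-d-n\kappa/2}
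$$
except with probability $e^{-\beta n\kappa/2}+O(\varepsilon_0^2)$. Assumption 3 then gives
$$
\mathbb E[1\wedge\tau]\le e^{-n\kappa}+e^{-\beta n\kappa/2}+O(\varepsilon_0^2)+\frac{2nm_2\,e^{d-n\kappa/2}}{\Pi(B_\rho)} .
$$
The ball $B_\rho$ contains a cube of side $2/\sqrt n$, and $M_1\rho\le\sqrt d$. So $\Pi(B_\rho)\ge\pi(0)e^{-d}(2/\sqrt n)^d$, and (3.2) follows. ∎

### C.2 Proof of Corollary 4

By (3.1), it suffices to bound $\mathbb E\,\mathrm{TV}(\check\gamma_n,\gamma_n)$. By (B.11) and Lemma 7, drawing $T$ from $\tilde\Pi_n$ instead of $\Pi_n$ changes this expectation by at most $\mathbb E\Pi_n(B^c)+O(\varepsilon_0^2)$.

For this draw, outside an event of probability $O(\varepsilon_0^2)$, neither the raising nor the score truncation is active. In that case $S_n(T)=Y-n(T-\hat t)$. The mean of $\check\gamma_n$ then differs from $\hat t$ by
$$(I-I_T^{-1})(T-\hat t)+I_T^{-1}Y/n.$$

By (2.1), $\|I_t-I\|_{op}\le3\omega(|t|)\le1/2$ for almost every $t\in B$. Pinsker's inequality for two Gaussians gives
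$$
\mathrm{TV}(\check\gamma_n,\gamma_n)\lesssim\omega(|T|)\big(\sqrt d+\sqrt n|T|+\sqrt n|\hat t|\big)+|Y|/\sqrt n .
$$
Now $\omega(|T|)\le(1+|T|/\rho)\,\omega(\rho)$ and $\mathbb E|\hat t|^2=\rho^2$. By Lemmas 6 and 7 and Cauchy–Schwarz, the right side has expectation $O(\varepsilon_0)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The model

Define $\Psi:\mathbb R^d\to\ell^2$ by
$$\Psi(u)=e^{-|u|^2/2}\big(u^{\mathbf k}/\sqrt{\mathbf k!}\big)_{\mathbf k\in\mathbb N_0^d}.$$
Then $\langle\Psi(u),\Psi(v)\rangle=e^{-|u-v|^2/2}$. Differentiating this kernel gives $\|\partial_e\Psi\|_{\ell^2}=1$ and $\|\partial_e\partial_{e'}\Psi\|_{\ell^2}\le\sqrt3$.

For a small absolute constant $c_1\le1/2$, put
$$
a=c_1\min\{\omega(\rho),d^{-1/2}\},\qquad b=\sqrt{1-a^2},\qquad \Phi(t)=\big(bt,\ a\rho\,\Psi(t/\rho)\big).
$$
One observation is $\Phi(t)$ plus independent standard normal noise in every coordinate. Since $\Phi(t)\in\ell^2$, the model is dominated by the law $\mu$ of the noise. We have $\|\partial_e\Phi\|_{\ell^2}=1$, so the score at $0$ is standard normal.

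Because $\omega$ is a modulus,
$$
\|\partial_e\Phi(t)-\partial_e\Phi(0)\|_{\ell^2}\le a\min(2,\sqrt3\,|t|/\rho)\le2\omega(|t|).
$$
The root densities of two Gaussian shifts $z,z'$ have inner product $\exp(-\|z-z'\|_{\ell^2}^2/8)$. So, as a function of the shift, the root density has first and second derivatives of norm at most $1/2$ and $\sqrt3/4$. The chain rule gives
$$
2\|\partial_e\xi_t-\partial_e\xi_0\|_{L^2(\mu)}\le2\omega(|t|)+|t|\le3\omega(|t|).
$$
Thus (2.1) holds with $\omega_0=3\omega$. By Proposition 1 and $\|g_e^2\|=\sqrt3$, Assumption 1 holds with modulus $9\omega$.

### D.2 The posterior

Let $\bar X$ be the sample mean of the first $d$ coordinates. Put $\bar a=a\sqrt d\le c_1$ and $\gamma_*=\mathcal N(\bar X/b,\,I/(nb^2))$. When the true parameter is $0$,
$$
\Pi_n(dt)\propto1_B(t)\,e^{\Gamma(t)}\gamma_*(dt),\qquad \Gamma(t)=\bar a\,G(t/\rho)+\bar a^2e^{-|t|^2/(2\rho^2)} .
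$$
Here $G$ is a centered Gaussian process with covariance $e^{-|u-v|^2/2}$, independent of $\bar X$. If $c_1$ and $\rho/\delta_0$ are small enough, then
$$
\mathbb E\,\mathrm{TV}(\Pi_n,\gamma_*)\le\mathbb E\int|1_Be^\Gamma-1|\,d\gamma_*\le C\bar a+C\rho^2/\delta_0^2\le\tfrac1{24}. \tag{D.1}
$$

### D.3 A six-point test

We may take $\gamma'$ nondegenerate, since otherwise the distance is $1$. Fix $0<v\le1$. Call $t$ *good* if $t\in B$ and $|\log(d\Pi_n/d\gamma')(t)|\le v$.

At a point of $B$ that is not good, the two densities differ by at least $v/2$ times the posterior density. Hence
$$
\gamma_*(\text{not good})\le\frac4v\,\mathrm{TV}(\Pi_n,\gamma')+\mathrm{TV}(\Pi_n,\gamma_*). \tag{D.2}
$$

Let $Z_1,Z_2$ be standard normal vectors in $\mathbb R^d$, independent of each other and of the data. Put
$$
T_j=\frac{\bar X}{b}+\frac{Z_1\cos(j\pi/3)+Z_2\sin(j\pi/3)}{b\sqrt n},\qquad j=0,\dots,5 .
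$$
Given the data, each $T_j$ has law $\gamma_*$.

On the ellipse through these points, a quadratic polynomial is a trigonometric polynomial of degree at most two. Its alternating sum over the six points is therefore zero. On $B$, the function $\log(d\Pi_n/d\gamma')$ equals $\Gamma$ plus a quadratic polynomial. So if all six points are good, then
$$
\Big|\sum_j(-1)^j\Gamma(T_j)\Big|\le6v. \tag{D.3}
$$
This event does not involve $\gamma'$.

The points are independent of $G$. Given the points, the sum in (D.3) is normal with variance $\bar a^2V$, where
$$
V=\sum_{j,k}(-1)^{j+k}e^{-|T_j-T_k|^2/(2\rho^2)} .
$$
The quantity $V$ is a fixed continuous function of $b\in[\sqrt3/2,1]$ and of the $2\times2$ matrix $(Z_i\cdot Z_j/d)$. The Gaussian kernel is strictly positive definite, so $V>0$ whenever the six points are distinct.

For each $d$, the points are almost surely distinct. As $d\to\infty$, the matrix converges in probability to the identity, which corresponds to a regular hexagon. Hence there is an absolute $c_2\in(0,1]$ such that $\mathbb P(V\ge c_2^2)\ge3/4$ for all $d$ and $b$.

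Take $v=c_2\bar a/24$. Then (D.3) has probability at most
$$\frac14+\frac{12v}{\sqrt{2\pi}\,c_2\bar a}\le\frac12.$$
So, with probability at least $1/2$, some $T_j$ is not good. A union bound with (D.1) and (D.2) gives
$$
\frac12\le6\Big(\frac4v\,\mathbb E\,\mathrm{TV}(\Pi_n,\gamma')+\frac1{24}\Big).
$$
Thus $\mathbb E\,\mathrm{TV}(\Pi_n,\gamma')\ge v/96$. Since $\bar a=c_1\min\{1,\sqrt d\,\omega(\rho)\}$, the theorem follows. ∎
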